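\documentclass[10pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\numberwithin{equation}{section}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\h}{\mathcal{H}}
\newcommand{\hev}{\mathcal{H}_{\mathrm{ev}}}
\newcommand{\nc}{\mathrm{NC}}
\newcommand{\tr}{\mathrm{Tr}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\ev}[1]{\langle #1\rangle}

\title{Replica wormholes from one operator:\\ A short proof of the free convolution formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang showed that the planar replica partition functions of the Penington-Shenker-Stanford-Yang model, for any bulk entanglement spectrum, are the moments of a unique probability distribution, and that this distribution is a free multiplicative convolution. We prove this directly from the definition of freeness. As in the original, both input spectra are bounded and the black hole spectral measure may have infinite mass. We write down one bounded self-adjoint operator $J$ whose even moments are the sums over saddles. Its square factorizes as $\sqrt r\,b\sqrt r$, and the freeness of $r$ and $b$ follows from their action on two subspaces. The proof needs no regulator and quotes no theorem of free probability. Solving a linear equation for $J$ then gives Wang's fixed-point equation on the whole upper half-plane, together with the convergence of its iteration.
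\end{abstract}

\section{Introduction}

Replica wormholes explain how the gravitational path integral reproduces the Page curve of an evaporating black hole~\cite{page,pssy,ahmst}. When one replica-symmetric saddle dominates, the radiation entropy obeys the island formula. When the bulk entanglement spectrum is far from flat, many saddles compete and the corrections can be of leading order~\cite{ap}. In the model of Penington-Shenker-Stanford-Yang (PSSY)~\cite{pssy}, Wang~\cite{wang} identified the sum of all planar saddles as a free multiplicative convolution. This determines the radiation spectrum in every regime, and it shows that the numbers produced by the replica trick do come from a spectrum. Our purpose is to give an elementary proof of that result.

\subsection{Problem: The replica moment problem}

The model consists of a black hole in JT gravity with an end of the world (EOW) brane, whose internal states are entangled with a $k$-dimensional reservoir. Let $R$ be the bulk density matrix of the reservoir, with eigenvalues $\lambda_1,\dots,\lambda_k$. In the planar limit the $n$-replica partition function is~\cite[eq.~(1.8)]{wang}
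\begin{equation}\label{eq:Z}
 \tilde Z_n=\sum_{\pi\in\nc_n}\ \prod_{V\in\pi}Z_{|V|}\prod_{\bar V\in\bar\pi}\tr\,(kR)^{|\bar V|}\ .
\end{equation}
The non-crossing partition $\pi$ lists the wormholes, and its Kreweras complement $\bar\pi$ lists the loops of brane indices (see Section~\ref{sec:chords}). A wormhole with $j$ boundaries has weight $Z_j=\int\rho(E)h(E)^j\,\dd E$, where $\rho$ is the density of states and $h$ is a bounded positive Boltzmann-type factor. Like~\cite{wang}, we take \eqref{eq:Z} as the starting point.

Put $\nu_r:=k^{-1}\sum_i\delta_{k\lambda_i}$, and let $\nu_b$ be the image of $\rho(E)\dd E$ under $E\mapsto h(E)/Z_1$. Write $m_j(\nu):=\int x^j\dd\nu$. We use only the following properties of these data.
\begin{quote}
\textbf{Assumptions.} $k>0$; $\nu_r$ is a probability measure on a bounded interval $[0,M_r]$; $\nu_b$ is a positive measure, possibly of infinite mass, on a bounded interval $(0,M_b]$; and $m_1(\nu_r)=m_1(\nu_b)=1$.
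\end{quote}
In JT gravity $\nu_b$ does have infinite mass. We absorb the powers of $k$ into a measure $\sigma$ on $(0,kM_b]$,
\begin{equation}
 \int f\,\dd\sigma:=\frac1k\int f(kx)\,\dd\nu_b(x)\ ,\qquad m_j(\sigma)=k^{j-1}m_j(\nu_b)\ .
\end{equation}
Since $Z_j=Z_1^j\,m_j(\nu_b)$, $\tr(kR)^j=k\,m_j(\nu_r)$ and $|\pi|+|\bar\pi|=n+1$, the normalized partition function $\tilde Z_n/(kZ_1^n)$ equals
\begin{equation}\label{eq:m}
 \tilde m_n:=\sum_{\pi\in\nc_n}\ \prod_{V\in\pi}m_{|V|}(\sigma)\prod_{\bar V\in\bar\pi}m_{|\bar V|}(\nu_r)\ .
\end{equation}
The problem is to show that these numbers are the moments of a unique distribution, and to find it.

\subsection{Solution: A transfer operator for the saddles}

The following is the main result of~\cite{wang}, to which we add an explicit bound on the support.

\begin{thm}[Free convolution formula]\label{thm:main}
Under the above assumptions, there is a compactly supported probability measure $\mu_{\nu_b}$ on $[0,\infty)$ with free cumulants $k^{n-1}m_n(\nu_b)$, $n\ge1$. Exactly one probability measure $\nu_{\tilde r}$ on $\mathbb R$ has the moments $\tilde m_n$. It is supported in $[0,(\sqrt{M_r}+\sqrt{kM_b})^2]$, and
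\begin{equation}\label{eq:main}
 \nu_{\tilde r}=\nu_r\boxtimes\mu_{\nu_b}\ .
\end{equation}
\end{thm}

The radiation entropy is then $\log k-\int x\log x\,\dd\nu_{\tilde r}$. We also prove the algorithm given in~\cite{wang} for evaluating \eqref{eq:main}, and specify which solution it should select.

\begin{thm}[Evaluation]\label{thm:eval}
Under the same assumptions, let $\im z>0$ and let $w$ be the square root of $z$ with $\im w>0$. The map
\begin{equation}\label{eq:Phi}
 \Phi_z(y):=\int\frac{\dd\nu_b(x)}{z/x-k\int\frac{x'}{1-x'y}\,\dd\nu_r(x')}
\end{equation}
sends the half-plane $\{y:\im(wy)\le0\}$ into itself and has exactly one fixed point $y(z)$ there. Its iterates converge to $y(z)$ from every point of this half-plane, for instance from $y=0$. Moreover,\footnote{The prefactor $1/y$ in eq.~(1.11) of~\cite{wang} is a misprint for $1/z$. The formula in Section~3.2 there agrees with \eqref{eq:G}.}
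\begin{equation}\label{eq:G}
 G(z):=\int\frac{\dd\nu_{\tilde r}(x)}{z-x}=\frac1z\int\frac{\dd\nu_r(x)}{1-xy(z)}\ .
\end{equation}
\end{thm}

The idea is to walk once around the boundary of a saddle, keeping one variable for each wormhole or index loop that has been entered and not yet finished. Each step appends a variable or integrates out the last one. These two operations are adjoint, so their sum $J$ is self-adjoint and the moment problem is solved by the spectral theorem. A new variable always arrives with a factor $\sqrt x$, which is square integrable because $m_1(\nu_b)=1$. The infinite mass of $\nu_b$ therefore never enters.

Section~\ref{sec:primer} recalls the definitions. Theorem~\ref{thm:main} is proved in Sections~\ref{sec:moments} and~\ref{sec:free}, and Theorem~\ref{thm:eval} in Section~\ref{sec:eval}.

\medskip
\noindent\textbf{Notations}
\smallskip

For a Hilbert space with a distinguished unit vector $\Omega$ we write $\ev a:=\langle\Omega,a\Omega\rangle$, with the inner product linear in its second argument. The \emph{distribution} of a bounded self-adjoint operator $a$ is its spectral measure in the vector $\Omega$. We call $a$ \emph{centered} if $\ev a=0$.

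\medskip
\noindent\textbf{Related works}
\smallskip

Wang's proof replaces $\nu_b$ by regulated probability measures and forms their free compound Poisson distributions. It then matches the regulated saddle sum with the Nica-Speicher formula for products of free variables~\cite[Theorem 14.4]{ns}, and removes the regulator. The fixed-point equation is derived from the multiplicativity of the $S$-transform and its relation to the $R$-transform. The shortest variant we know avoids the regulator by quoting the theory of free infinite divisibility~\cite[Lecture 13]{ns}. It still needs the product formula. That formula rests on the vanishing of mixed free cumulants, which is proved in~\cite[Lectures 9--11]{ns} through M\"obius inversion and the formula for cumulants with products as entries. None of these results is used below. Independently of Wang, Cheng et al.~\cite{cheng} obtained a closely related convolution formula for random tensor networks.

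For finite $\nu_b$, the equations in Theorem~\ref{thm:eval} are those of separable sample covariance matrices, for which existence and uniqueness of a solution are known~\cite{zhang,ch}. Convergence of iterations of this kind has been proved with fixed-point theorems for holomorphic maps~\cite{bb,hrs}. Here it follows from one operator inequality.

Our ingredients are classical. The operator $J$ is a form of Shlyakhtenko's operator-valued semicircular element~\cite{shl} over a commutative algebra, and $b$ is a version of the Fock space model of a free compound Poisson variable~\cite{speicher,gss}. The two-subspace argument for freeness goes back to Voiculescu's free product of Hilbert spaces~\cite{voi}. Operator models of $\boxtimes$ were used by Haagerup~\cite{haagerup} and by Lenczewski~\cite{len}. Summing chord diagrams by a transfer operator is familiar from continued fractions~\cite{flajolet} and from the double-scaled SYK model~\cite{bint}, and the truncation in Section~\ref{sec:eval} follows the usual limit-point argument for Jacobi matrices. Our contribution is to choose the model so that all parts of Wang's result can be read off from it.

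\section{A minimal primer}\label{sec:primer}

\subsection{Freeness}

Two bounded self-adjoint operators $a,b$ are \emph{free} if $\ev{c_1\cdots c_n}=0$ whenever the $c_i$ are centered and are alternately polynomials in $a$ and polynomials in $b$. Any word in $a$ and $b$ can be expanded by writing each maximal power as its mean plus a centered part. By induction on the length of the word, freeness thus determines all mixed moments from the distributions $\nu,\mu$ of $a,b$.

If $a,b\ge0$, then $\sqrt a$ is a norm limit of polynomials in $a$. So the distribution of $\sqrt a\,b\sqrt a$ also depends only on $\nu$ and $\mu$. It is by definition the \emph{free multiplicative convolution} $\nu\boxtimes\mu$. In particular it can be computed from any free pair with these distributions, whether or not the state is tracial.

The \emph{free cumulants} $\kappa_n$ of a measure $\mu$ are defined recursively by
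\begin{equation}\label{eq:cum}
 m_n(\mu)=\sum_{\pi\in\nc_n}\prod_{V\in\pi}\kappa_{|V|}\ .
\end{equation}
We need them only to name the measure $\mu_{\nu_b}$.

\subsection{Saddles as chord diagrams}\label{sec:chords}

Mark $2n$ points on a circle and label the arcs between them $1,\bar1,\dots,n,\bar n$ in order. Color the unbarred arcs black and the barred arcs red. A partition of a set of arcs is \emph{non-crossing} if the convex hulls of its blocks have disjoint interiors. The non-crossing partitions of the black arcs form $\nc_n$. The \emph{Kreweras complement} $\bar\pi$ is the coarsest partition of the red arcs for which $\pi\cup\bar\pi$ is non-crossing~\cite{kreweras}.

A \emph{chord diagram} is a pairing of the $2n$ points by $n$ disjoint chords. Physically, the chords are the EOW branes. They cut the disk into $n+1$ regions. Each region is the convex hull of its arcs and is bounded by equally many arcs and chords. Every chord has an even number of marked points on either side, so all arcs of a region have the same color, and every chord separates a black region from a red one.

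The black regions thus define some $\pi\in\nc_n$. Conversely, the straight sides of the hulls of the blocks of any $\pi\in\nc_n$ form a chord diagram, and these two constructions are inverse to each other. Two red arcs can be joined without crossing a black hull exactly when they lie in the same region, so the red regions are the blocks of $\bar\pi$.

Hence \eqref{eq:m} is a sum over chord diagrams, in which a region bounded by $j$ chords has weight $m_j(\sigma)$ if it is black and $m_j(\nu_r)$ if it is red.

\section{Results}

\subsection{Replica trick as the moments of one operator}\label{sec:moments}

Put $\sigma_d:=\nu_r$ for even $d$ and $\sigma_d:=\sigma$ for odd $d$. These measures are $\sigma$-finite and have first moment one. Let
\begin{equation}
 \h:=\bigoplus_{d\ge0}\h_d\ ,\qquad \h_d:=L^2(\sigma_0\times\dots\times\sigma_d)\ ,\qquad \Omega:=1\in\h_0\ .
\end{equation}
A vector of $\h_d$ is a function of $x_0,\dots,x_d$, and we call $d$ its \emph{depth}. Define $L:\h_d\to\h_{d+1}$ and its adjoint by
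\begin{equation}\label{eq:L}
 L\psi:=\sqrt{x_dx_{d+1}}\;\psi\ ,\qquad L^*\phi=\int\sqrt{x_dx_{d+1}}\;\phi\ \dd\sigma_{d+1}(x_{d+1})\ ,
\end{equation}
with $L^*=0$ on $\h_0$. Our operator is
\begin{equation}
 J:=L+L^*\ .
\end{equation}

For $\psi\in\h_d$ we have $\|L\psi\|^2=\langle\psi,x_d\psi\rangle$. The part of $J$ that couples $\h_d$ with $\h_{d+1}$ for even $d$ is therefore a direct sum of off-diagonal $2\times2$ blocks of norm at most $\sqrt{M_r}$. For odd $d$ the bound is $\sqrt{kM_b}$. So $J$ is self-adjoint and
\begin{equation}\label{eq:norm}
 \|J\|\le\sqrt{M_r}+\sqrt{kM_b}\ .
\end{equation}

\begin{lem}\label{lem:moments}
$\ev{J^{2n}}=\tilde m_n$ for all $n\ge1$.
\end{lem}

\begin{proof}
Expand $J^{2n}$ into words in $L$ and $L^*$, and read each word from the right. A word contributes only if the depth stays non-negative and ends at zero. This means that it is a balanced sequence of brackets, with $L$ opening and $L^*$ closing. Place its letters at the $2n$ marked points, starting just after the arc $\bar n$, and join matching brackets. Each chord diagram arises exactly once.

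Now follow the circle. The opening end of a chord leads into a new region, and its closing end leaves that region for the last time. Attach to this region the variable that $L$ creates at the opening end and $L^*$ integrates at the closing end. Attach $x_0$, which the final inner product integrates, to the red region containing $\bar n$. Colors alternate with depth, so red variables are integrated against $\nu_r$ and black variables against $\sigma$.

By \eqref{eq:L}, each end of a chord contributes $\sqrt{xx'}$, where $x,x'$ are the variables on the two sides of the chord. The whole chord contributes $xx'$. The variable of a region bounded by $j$ chords therefore appears as $x^j$, and it integrates to $m_j(\nu_r)$ or $m_j(\sigma)$. These are the weights found in Section~\ref{sec:chords}.
\end{proof}

Let $\tilde r\ge0$ be the restriction of $J^2$ to its invariant subspace $\hev:=\h_0\oplus\h_2\oplus\cdots$, and let $\nu_{\tilde r}$ be its distribution. This probability measure has moments $\tilde m_n$ and is supported in $[0,C]$ with $C=\|J\|^2$, which is bounded by \eqref{eq:norm}. Any probability measure with the same moments has $m_{2n}\le C^{2n}$, so it is supported in $[-C,C]$. It then equals $\nu_{\tilde r}$ by the Weierstrass approximation theorem. This settles the moment problem.

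\subsection{The free multiplicative convolution}\label{sec:free}

To factorize $\tilde r$, we remove from $L$ the square roots of the even-numbered variables. Define $A:\h_d\to\h_{d+1}$ by
\begin{equation}
 A\psi:=\sqrt{x_{d+1}}\;\psi\quad(d\text{ even})\ ,\qquad A\psi:=\sqrt{x_d}\;\psi\quad(d\text{ odd})\ .
\end{equation}
It is bounded, with norm at most $\max(1,\sqrt{kM_b})$. On $\hev$, let $r$ be multiplication by the last variable and let $b:=(A+A^*)^2$. Comparing with \eqref{eq:L}, we have $J=(A+A^*)\sqrt r$ on $\hev$, and so
\begin{equation}\label{eq:factor}
 \tilde r=\sqrt r\,b\,\sqrt r\ .
\end{equation}

The distribution of $r$ is $\nu_r$. The computation of Lemma~\ref{lem:moments} applies to $A+A^*$, where every red region now has weight one. It gives
\begin{equation}
 \ev{b^n}=\sum_{\pi\in\nc_n}\prod_{V\in\pi}m_{|V|}(\sigma)\ .
\end{equation}
By \eqref{eq:cum}, the distribution of the bounded positive operator $b$ has free cumulants $m_n(\sigma)=k^{n-1}m_n(\nu_b)$. This is the required measure $\mu_{\nu_b}$.

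\begin{lem}\label{lem:free}
The operators $r$ and $b$ are free.
\end{lem}

\begin{proof}
Let $\mathcal M$ be the span of the functions of even depth that have mean zero in their last variable. Let $\mathcal K$ be the span of the functions of even depth $d\ge2$ that do not depend on their last variable. Both spaces are orthogonal to $\Omega$. We claim that centered polynomials $p(r)$ and $q(b)$ satisfy
\begin{equation}\label{eq:pingpong}
 p(r)\,(\mathbb C\Omega+\mathcal K)\subset\mathcal M\ ,\qquad q(b)\,(\mathbb C\Omega+\mathcal M)\subset\mathcal K\ .
\end{equation}
An alternating product of centered polynomials then sends $\Omega$ into $\mathcal M$ or $\mathcal K$, so its expectation vanishes.

The first inclusion holds because $\int p\,\dd\nu_r=0$. For the second, take $\psi=\Omega$ or $\psi\in\mathcal M$, of even depth $d$. In both cases $A^*\psi=0$. Expand $b^n\psi$ into words in $A$ and $A^*$. While the depth is at least $d$, the letters involve only the new variables $x_{d+1},x_{d+2},\dots$, so each return to depth $d$ yields a scalar multiple of $\psi$. A step below $d$ therefore gives zero. The surviving words that end at depth $d$ produce the same scalars as they do on $\Omega$, and they add up to $\ev{b^n}\psi$. The other surviving words end at a larger even depth. Their results lie in $\mathcal K$, since no letter introduces a dependence on an even-numbered variable. Thus $(b^n-\ev{b^n})\psi\in\mathcal K$ for all $n$, which proves the second inclusion.
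\end{proof}

By \eqref{eq:factor}, Lemma~\ref{lem:free} and the definition of $\boxtimes$, we have $\nu_{\tilde r}=\nu_r\boxtimes\mu_{\nu_b}$. This completes the proof of Theorem~\ref{thm:main}.\qed

\subsection{Evaluating the convolution}\label{sec:eval}

We now show that iterating $\Phi_z$ amounts to solving a truncation of $(w-J)\psi=\Omega$ by back substitution.

\begin{proof}[Proof of Theorem~\ref{thm:eval}]
For $\im t\le0$ put
\begin{equation}
 F_d(t):=\int\frac{x\,\dd\sigma_d(x)}{w-xt}\ .
\end{equation}
Since $\im(w-xt)\ge\im w>0$, the function $F_d$ is continuous, with $\im F_d\le0$ and $|F_d|\le1/\im w$. Substitution gives $F_1(F_0(wy))=w\,\Phi_z(y)$. Hence $\Phi_z$ maps the half-plane $\im(wy)\le0$ continuously into a bounded subset of itself.

Fix $y$ in this half-plane and an even depth $D\ge2$. Set $t_D:=wy$ and $t_d:=F_{d+1}(t_{d+1})$ for $0\le d<D$. Then $t_0=wy_D$, where $y_D$ is the result of applying $\Phi_z$ to $y$ a total of $D/2$ times. Define $\psi^D:=\psi_0+\dots+\psi_D$ by
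\begin{equation}
 \psi_0:=\frac{\Omega}{w-x_0t_0}\ ,\qquad \psi_d:=\frac{L\psi_{d-1}}{w-x_dt_d}\in\h_d\ .
\end{equation}
By \eqref{eq:L} we have $L^*\psi_{d+1}=x_dt_d\,\psi_d$ for $d<D$. Let $P_D$ be the projection onto depths at most $D$. Comparing components depth by depth gives
\begin{equation}
 (w-J_D)\,\psi^D=\Omega\ ,\qquad J_D:=P_DJP_D+wy\,x_D\,(P_D-P_{D-1})\ .
\end{equation}

Because $\im(wy)\le0$, every $\phi\in\h$ satisfies $\im\langle\phi,(w-J_D)\phi\rangle\ge\im w\,\|\phi\|^2$, and hence $\|(w-J_D)\phi\|\ge\im w\,\|\phi\|$. Take $\phi=\psi^D-\chi$ with $\chi:=(w-J)^{-1}\Omega$. This gives
\begin{equation}
 \im w\;\|\psi^D-\chi\|\le\|(J_D-J)\chi\|\longrightarrow0\qquad(D\to\infty)\ ,
\end{equation}
since $P_D\to1$ strongly and $x_D\le M_r$.

Looking at depth zero, we see that every limit point $y_*$ of the bounded sequence $(y_D)$ satisfies
\begin{equation}\label{eq:chi}
 \chi_0(x)=\frac1{w\,(1-xy_*)}\qquad\text{for $\nu_r$-almost every }x\ .
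\end{equation}
As $\nu_r\ne\delta_0$, this determines $y_*$, independently of the starting point $y$. So the iterates always converge to the same point $y(z)$. It is a fixed point by continuity. It is the only one, because the iteration can be started at any fixed point in the half-plane.

Finally, $\chi=(w+J)(z-J^2)^{-1}\Omega$, and $J$ changes the parity of the depth. Hence $\langle\Omega,\chi\rangle=w\,G(z)$, and integrating \eqref{eq:chi} gives \eqref{eq:G}.
\end{proof}

\subsection{Sanity checks}

\subsubsection{The regulated distributions of Wang}

In~\cite{wang}, $\mu_{\nu_b}$ and $\nu_{\tilde r}$ are obtained as limits of regulated distributions. The moments of those distributions are given by \eqref{eq:cum} and \eqref{eq:m}, with $\kappa_j$ and $m_j(\sigma)$ replaced by numbers that tend to $k^{j-1}m_j(\nu_b)$ as the regulator is removed. Both expressions are polynomials, so the regulated moments converge to those of $b$ and $\tilde r$. Convergence of all moments to those of a compactly supported probability measure implies weak convergence. The limits in~\cite{wang} therefore exist for every such regulator, and they coincide with our measures.

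\subsubsection{Two replicas}

Only two words contribute to $\ev{J^4}$. The word $L^*LL^*L$ gives $m_2(\nu_r)=k\,\tr R^2$ and is the Hawking saddle. The word $L^*L^*LL$ gives $m_2(\sigma)=kZ_2/Z_1^2$ and is the wormhole. The purity of the radiation is thus $\tilde m_2/k=\tr R^2+Z_2/Z_1^2$, as expected.

\subsubsection{The flat spectrum of PSSY}

For $\nu_r=\delta_1$, equation \eqref{eq:G} reads $zG=1/(1-y)$. Eliminating $y$ from $y=\Phi_z(y)$ gives
\begin{equation}
 zG-1=\int\frac{xG}{1-kxG}\,\dd\nu_b(x)\ ,
\end{equation}
which is the Schwinger-Dyson equation of~\cite{pssy} in the present normalization. If in addition the black hole is microcanonical with $N$ states, then $\nu_b=N\delta_{1/N}$ and $\nu_{\tilde r}$ is a Marchenko-Pastur distribution with upper edge $(1+\sqrt{k/N})^2$. The support bound of Theorem~\ref{thm:main} is attained in this case.

\section{Takeaway: The saddles supply their own free variables}

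The planar saddles already contain a construction of the free random variables that describe them. Cutting them open along the boundary gives the space $\h$, and passing the end of a brane gives the operator $J$. The replica moments come from a positive spectrum because opening and closing a brane are adjoint operations. The two sectors are free because the matter operator $r$ acts only on the variable of the current index loop, whereas the gravitational operator $b$ is built from steps whose weights never depend on a loop variable. The same operator $J$, truncated at finite depth, gives the algorithm that computes the spectrum.

\end{document}
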